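# Balanced Layer-Wise Decomposition of Smooth ResNets: Sharp Worst-Case Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

`ResIST` (Dun et al., 2022) deals the $H$ blocks of a residual network at random to $S$ workers. Each worker's sub-ResNet of $k=H/S$ blocks then stands in for the global model. We determine how accurate the stand-ins can be when the blocks are dealt optimally. We fix the weights and scale the residual branches by the inverse depth. We assume a Lipschitz stem, and bounded first and second derivatives for the blocks and the scalar head. The width is arbitrary, and consecutive blocks may be unrelated.

Any rule that ignores the weights has worst-case output error $\Omega(k^{-1/2})$. For the best partition, the worst-case error on $n\le k$ inputs is $\Theta(\sqrt n/k)$. Uniformly over $[0,1]^d$ with $d$ fixed, it is $\Theta(k^{-1/2-2/d})$ when the derivative bounds are Euclidean and $d\ge5$. When they are in the maximum norm, it is $\Theta(k^{-1/2-1/(d+2)})$ for every $d$. The last exponent comes from interactions between layers: balancing the first-order effect of the dropped blocks can force a second-order bias.

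## 1 Introduction

**Background.** Residual networks tolerate the removal of layers (Huang et al., 2016; Veit et al., 2016). Dun et al. (2022) built a distributed protocol, `ResIST`, on this observation. In each round the residual blocks are shuffled and divided among $S$ workers, who train the resulting shallow networks independently. The global model uses all blocks, with their outputs scaled by $1/S$.

The protocol relies on each sub-ResNet computing nearly the same function as the global model. Dun et al. motivate this by viewing a sub-ResNet as a coarser discretization of one flow, and they enforce a minimum depth in practice. Their convergence proof uses a bound on the output gap that is proportional to the step size (their Lemma B.9). The gap, however, is already present before the first local step. It depends on how many blocks a worker receives, and on which ones.

**This paper.** We ask how small this gap can be made, for all workers at once, by choosing the partition. The results concern fixed weights in the smooth, inverse-depth-scaled class of Section 2.1. All constants are independent of the width and of $S$.

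- We bound the error of the best partition in terms of covering numbers of the input set, for every norm on the residual stream.
- On $n\le k$ inputs, the optimal worst-case error is $\Theta(\sqrt n/k)$. Thus $O(\sqrt n/\varepsilon)$ blocks per worker give error $\varepsilon$, whereas random dealing can require $\Omega(\varepsilon^{-2})$.
- On $[0,1]^d$ with maximum-norm bounds, the optimal error is $\Theta(k^{-1/2-1/(d+2)})$. The lower bound uses only affine blocks, and it survives arbitrary rescaling of the kept blocks.
- With Euclidean bounds and $d\ge5$, the optimal error is $\Theta(k^{-1/2-2/d})$.
- The upper bounds come from a partial coloring lemma for nonlinear functions. Its second-order cost grows only as the square root of the number of enforced constraints.

## 2 Sub-ResNet Decomposition

### 2.1 Model Architecture

The inputs form a compact metric space $(X,\mathrm{dist})$ of diameter at most 1. Subsets of $[0,1]^d$ carry the $\ell_\infty$ metric. The residual stream is $\mathbb R^m$ with a norm $\|\cdot\|$, and derivatives are measured in the induced operator norms. We write $|\cdot|$ for the Euclidean norm.

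Fix $\Lambda\ge2$. A **smooth ResNet** consists of:

- a $\Lambda$-Lipschitz stem $z_0:X\to\mathbb R^m$ with $\|z_0(x)\|\le\Lambda$;
- $C^2$ blocks $g_1,\dots,g_H:\mathbb R^m\to\mathbb R^m$ with $\|g_h(0)\|,\ \|Dg_h\|,\ \|D^2g_h\|\le\Lambda$;
- a $C^2$ head $\varphi:\mathbb R^m\to\mathbb R$ with $\|D\varphi\|,\ \|D^2\varphi\|\le\Lambda$.

For example, take $g_h(z)=V_h\sigma(W_hz+b_h)$ with $\sigma\in C^2$ and $\sigma',\sigma''$ bounded. The derivative bounds hold in the Euclidean norm if the matrices have bounded spectral norms. They hold in the maximum norm if the rows have bounded $\ell_1$ norms.

Given multipliers $a\in\mathbb R^H$ and an initial state $z_0=z$, define
$$
z_h=z_{h-1}+a_h\,g_h(z_{h-1}),\qquad \Psi(z,a)=\varphi(z_H).
$$

### 2.2 Sub-ResNet Construction

Let $H=Sk$ with $S\ge2$. The sub-ResNet on a set $A\subseteq[H]$ computes
$$
f_A(x)=\Psi\big(z_0(x),\mathbf 1_A/|A|\big).
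$$
The global model is $f=f_{[H]}$. As in `ResIST`, the stem and head are shared, and the global branch scale is $1/S$ times that of a worker. Put
$$
\mathrm{err}(A)=\sup_{x\in X}|f_A(x)-f(x)|.
$$
This also bounds the difference between the root-mean-square errors of $f_A$ and $f$ on any labeled data in $X$. We study
$$
\mathcal E(X)=\sup_{\text{smooth ResNets}}\ \min_{A_1,\dots,A_S}\ \max_{v\le S}\ \mathrm{err}(A_v).
$$
The minimum runs over partitions of $[H]$ into sets of size $k$, and the supremum includes all widths. We write $\mathcal E_2$ when the stream norm is Euclidean and $\mathcal E_\infty$ when it is the maximum norm.

### 2.3 Balanced Partitioning

We split the blocks recursively. Each split starts from a fractional assignment under which both halves compute exactly the same function as their parent.

> **Algorithm 1: Balanced partition (outline)**
>
> **Input:** a set $J$ of $q=S'k$ blocks.
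>
> 1. If $S'=1$, return $J$.
> 2. Set $q_1=\lfloor S'/2\rfloor k$, $q_2=q-q_1$ and $w=(q_1/q)\mathbf 1\in[0,1]^J$. The two halves use multipliers $w/q_1$ and $(\mathbf 1-w)/q_2$.
> 3. Move $w$ by small random steps that preserve its sum. Keep each step orthogonal to the *current* gradients of a limited list of outputs and output differences. Fix coordinates as they reach 0 or 1.
> 4. Round the last $O(1)$ coordinates, and recurse on both halves.

The procedure needs access to all blocks. We use it to prove existence and make no claim about running time.

### 2.4 Baseline Choice

Our baseline is any rule that ignores the weights, such as random round-robin or a fixed stride. Beating $k^{-1/2}$ requires both knowledge of the weights and smoothness.

**Proposition 2.1.** *Let $X$ be a single point.*

*(a) For every distribution of a $k$-set $A$, some smooth ResNet of width one has $\mathbb E\,\mathrm{err}(A)\ge(6k)^{-1/2}$.*

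*(b) Suppose the head may be a one-hidden-layer ReLU network that is 1-Lipschitz in the maximum norm. Then some network has $\mathrm{err}(A)\ge(6k)^{-1/2}$ for every $k$-set $A$.*

## 3 Theoretical Results

Let $\rho(N)$ be the least radius at which $N$ closed balls with centers in $X$ cover $X$. Define
$$
\Gamma(N)=\sum_{j\ge0}2^{j/2}\rho\big(2^{2^j-1}N\big).
$$
Throughout, $C$ depends only on $\Lambda$, $C_d$ depends only on $\Lambda$ and $d$, and $c>0$ is absolute.

**Theorem 3.1 (Balanced partitions).** *Consider a smooth ResNet with $H=Sk$ blocks, of any width and with any stream norm. For every integer $N\ge1$ there is a partition into $k$-sets $A_1,\dots,A_S$ with*
$$
\max_v\ \mathrm{err}(A_v)\le C\left(\frac{\Gamma(N)}{\sqrt k}+\frac{\sqrt N}{k}\right).
$$

**Theorem 3.2 (Optimal rates).** *The following hold for all $S\ge2$ and $k\ge1$. Implied constants depend only on $\Lambda$ and, where it appears, $d$.*

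*(a) If $X$ consists of $n\le k$ points at mutual distance 1, then*
$$\mathcal E_2(X)\asymp\mathcal E_\infty(X)\asymp\sqrt n/k.$$

*(b) For every $d\ge1$,*
$$\mathcal E_\infty([0,1]^d)\asymp k^{-\frac12-\frac1{d+2}}.$$

*(c) For every $d\ge5$,*
$$\mathcal E_2([0,1]^d)\asymp k^{-\frac12-\frac2d}.$$

*(d) For nonempty compact $X\subseteq[0,1]^d$, let $N_*$ be the least $N\ge1$ with $\rho(N)\le\sqrt{N/k}$. Then*
$$
\frac{c}{\sqrt{\log 2k}}\cdot\frac{\sqrt{N_*}}k\le\mathcal E_\infty(X)\le C_d\frac{\sqrt{N_*}}k .
$$

*Each lower bound is attained by one network for which it holds for every $k$-set $A$. Those in (b) and (c) remain true if the kept blocks receive arbitrary real multipliers.*

The upper bound in (a) applies to any $n$ inputs, because a bounded stem is Lipschitz for the discrete metric. Taking $n=k$ shows that, on $k$ or more unstructured inputs, no partition improves on $k^{-1/2}$ in the worst case.

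We now explain the two terms of Theorem 3.1. Algorithm 1 cancels the first-order change of the output at about $N$ representative inputs. The remaining inputs contribute the first term.

The second term is a drift caused by curvature. The Hessian $B$ of an output with respect to $w$ has entries $O(q^{-2})$. An unconstrained walk feels only its diagonal. A walk with $N$ constraints also feels $\operatorname{tr}(B\Pi)$, where $\Pi$ is a projection of rank about $N$. This trace is at most about $\|B\|_F\sqrt N$, and it accumulates to $O(\sqrt N/q)$.

In the maximum norm the drift is unavoidable. Attach nearly orthogonal vectors $u_\tau\in\mathbb R^N$ to the blocks, and let $\xi$ be the deviation of a worker's multipliers from the global ones. Then
$$
\sum_{\tau\ne\tau'}\xi_\tau\xi_{\tau'}\langle u_\tau,u_{\tau'}\rangle=\Big|\sum_\tau\xi_\tau u_\tau\Big|^2-\sum_\tau\xi_\tau^2|u_\tau|^2 .
$$
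We build a ResNet whose first-order error is proportional to $\sum_\tau\xi_\tau u_\tau$ and whose second-order error is proportional to the left side. The last sum is large for every sub-ResNet, so the two errors cannot both be small. Full proofs are in the Appendix.

## 4 Related Work

Independent subnetwork training was introduced by Yuan et al. (2022) and applied to layers by Dun et al. (2022). Shulgin and Richtárik (2024) exhibit an irreducible bias for it on quadratic objectives. For continuous-time dropout, Álvarez-López and Hernández (2025) prove a mean-square trajectory error linear in the switching interval. This corresponds to the rate $k^{-1/2}$. *Those analyses concern masks drawn independently of the weights, while we optimize the masks.*

First-order discretization bounds are known when the weights vary regularly with depth (Sander et al., 2022). They are also known for switching among a fixed finite set of vector fields (Sager et al., 2012). *Our blocks may all be different, with no regularity in depth.*

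For additive functions, the $\sqrt n$ bound is the theorem of Spencer (1985). Our walk is modeled on that of Lovett and Meka (2015) and on the cube method of Deville and Tillé (2004). The recursive reduction to two colors follows Doerr and Srivastav (2003). Matoušek (1996) and Siegel (2023) combine partial coloring with multiscale nets to obtain optimal rates for zonoids and the associated shallow ReLU sums. Chee et al. (2025) apply the Lovett–Meka walk to weight quantization through a first-order approximation of the loss. *We control the nonlinear remainder and show that it can determine the optimal exponent.*

Hollender et al. (2025) balance $n$ non-additive set functions with bounded marginals between two parts, to within $O(\sqrt{n\log n})$. Dupré la Tour and Fujii (2025) treat a prime-power number of parts. *Those results make the parts agree with one another, while we need them to agree with the global model.* Proposition 2.1(b) shows that bounded marginals do not suffice for this.

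## 5 Conclusion

For smooth ResNets, the random partition of `ResIST` can be improved polynomially when the inputs are few or low-dimensional. Theorem 3.2 gives the limit of that improvement. The results concern the outputs at the moment of partitioning, and do not address the training that follows. We leave open the exact Euclidean rate for $d\le4$ and the logarithmic gap in Theorem 3.2(d).

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof Sketch

Lemma A.1 bounds the derivatives of the output in the multipliers. Lemma A.2 rounds half of the fractional coordinates. Lemma A.3 iterates this to split a set of blocks in two, and recursion then gives Theorem 3.1. Lemma A.4 sharpens both error terms in the Euclidean case. We write $\partial_h\Psi$ for the derivative in $a_h$, and $\|\cdot\|_*$ for the nuclear norm.

### A.2 Derivatives and Partial Coloring

**Lemma A.1.** *On $\{\|z\|\le\Lambda,\ \|a\|_1\le3\}$, the states $z_h$ are bounded by $C$. The first and second derivatives of $z_h$ and $\Psi$ in $(z,a)$ are bounded by $C$ with respect to the norm $\|z\|+\|a\|_1$. In particular, $|\partial_h\Psi|\le C$, $|\partial_j\partial_h\Psi|\le C$, and $\partial_h\Psi$ is $C$-Lipschitz in $z$.*

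*Proof.* Since $\|g_h(y)\|\le\Lambda(1+\|y\|)$, we have $1+\|z_h\|\le(1+\Lambda)e^{3\Lambda}$. Denote derivatives in two unit directions by a dot and a prime. Then
$$
\dot z_h=(I+a_hDg_h)\dot z_{h-1}+\dot a_hg_h,
$$
$$
\dot z'_h=(I+a_hDg_h)\dot z'_{h-1}+a_hD^2g_h[\dot z_{h-1},z'_{h-1}]+\dot a_hDg_hz'_{h-1}+a'_hDg_h\dot z_{h-1}.
$$
Products of consecutive factors $I+a_hDg_h$ have norm at most $e^{3\Lambda}$. In the first recursion, the norms of the added terms sum to at most $C$. This bounds $\dot z_h$ and $z'_h$, so the same is true of the added terms in the second recursion. Composing with $\varphi$ finishes the proof. ∎

After enlarging $\Lambda$, the lemma also applies to the tail network $\Psi^{>t}$ formed by the blocks after $t$, started in the ball that contains $z_t$.

**Lemma A.2 (Nonlinear partial coloring).** *Let $1\le b\le r/32$, and let $\mathcal F$ be a finite set of $C^2$ functions on $[0,1]^r$. For each $w\in[0,1]^r$, let $Z(w)\subseteq\mathbb R^r$ be a subspace of dimension at most $b$. Suppose that finitely many $G_i\in\operatorname{span}\mathcal F$, $L_i>0$ and $\lambda_i\ge0$ satisfy*
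$$
|P_{Z(w)^\perp}\nabla G_i(w)|\le L_i\ \text{ for all }w,\qquad \sum_ie^{-\lambda_i^2/8}\le b .
$$
*Then for every $w\in[0,1]^r$ there are a point $w'\in[0,1]^r$ and a linear functional $M$ on $\operatorname{span}\mathcal F$ such that:*

1. *$w'$ has the same coordinate sum as $w$, and at least $r/2$ of its coordinates lie in $\{0,1\}$;*
2. *$|M(G_i)|\le\lambda_iL_i$ for all $i$;*
3. *for all $F\in\mathcal F$,*
$$
|F(w')-F(w)-M(F)|\le\min\Big\{8r\sqrt b\,\sup\max_{j,h}|\partial_j\partial_hF|,\ \ 2\sup\|\nabla^2F\|_*\Big\}.
$$

*Proof.* Fix a small $\gamma>0$. We define a walk from $w_0=w$ and set
$$
M_t(F)=\sum_{s<t}\langle\nabla F(w_s),w_{s+1}-w_s\rangle .
$$
At time $t$, call a coordinate *free* if it lies in $[\gamma,1-\gamma]$. Call $i$ *tight* if $|M_t(G_i)|\ge\lambda_iL_i$. Stop when at most $r/2$ coordinates are free, or when more than $4b$ indices are tight.

Otherwise, let $V_t$ be the space of vectors that are supported on the free coordinates and are orthogonal to $\mathbf 1$, to $w_t$, to $Z(w_t)$, and to $\nabla G_i(w_t)$ for all tight $i$. There are at most $5b+2\le7b$ orthogonality conditions, so $\dim V_t\ge r/4$. Add the vectors of an orthonormal basis of $V_t$ with independent random signs, and normalize the sum to a unit vector $v_t$. Put $w_{t+1}=w_t+\gamma v_t$.

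The walk stays in the cube and preserves the coordinate sum. Since $|w_{t+1}|^2=|w_t|^2+\gamma^2$, it stops at a time $T\le r/\gamma^2$.

*First-order terms.* For every real $\theta$, the conditional expectation of $\exp(\theta\gamma\langle\nabla G_i(w_t),v_t\rangle)$ is at most $\exp(2\theta^2\gamma^2L_i^2/r)$. Apply Doob's inequality with $\theta=\pm\lambda_i/(4L_i)$. It shows that $i$ becomes tight with probability at most $2e^{-\lambda_i^2/8}$.

By Markov's inequality, with probability at least $1/2$ no more than $4b$ indices become tight. On this event the walk ends with at most $r/2$ free coordinates. Moreover, $M_t(G_i)$ stops changing once $i$ is tight, so always $|M_T(G_i)|\le(\lambda_i+\gamma)L_i$.

*Second-order terms.* The Hessians are uniformly continuous. Hence, uniformly over paths as $\gamma\to0$,
$$
F(w_T)-F(w)-M_T(F)=\frac{\gamma^2}2\sum_{t<T}v_t^\top B_tv_t+o(1),\qquad B_t=\nabla^2F(w_t).
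$$
The conditional mean of $v_t^\top B_tv_t$ is $\operatorname{tr}(B_tP_{V_t})/\dim V_t$. Replacing each term by its conditional mean changes the right side by a martingale. This martingale has at most $r/\gamma^2$ increments of size $O(\gamma^2)$, so it tends to zero in $L^2$. The remaining sum is at most $2\max_t|\operatorname{tr}(B_tP_{V_t})|$ in absolute value.

This trace is at most $\|B_t\|_*$ in absolute value. For the other bound, write $P_{V_t}=D_t-\Pi_t$, where $D_t$ projects onto the free coordinates and $\Pi_t$ is an orthogonal projection of rank at most $7b$. If the entries of $B_t$ are bounded by $\beta$, then
$$
|\operatorname{tr}(B_tP_{V_t})|\le r\beta+\|B_t\|_F\sqrt{7b}\le4r\beta\sqrt b .
$$

So for each small $\gamma$, some path satisfies all three conclusions up to $o(1)$. Along these paths the pairs $(w_T,M_T)$ are bounded in a finite-dimensional space. A limit point as $\gamma\to0$ gives $(w',M)$. ∎

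### A.3 Splitting the Blocks

**Lemma A.3.** *Let $J\subseteq[H]$ have size $q=q_1+q_2$, where $q_1,q_2\ge q/3$ are integers. For every $N\ge1$ there is a partition $J=J_1\cup J_2$ with $|J_\nu|=q_\nu$ and*
$$
\sup_{x\in X}|f_{J_\nu}(x)-f_J(x)|\le C\big(\Gamma(N)/\sqrt q+\sqrt N/q\big),\qquad\nu=1,2 .
$$

*Proof.* It suffices to prove the bound on every finite $Y\subseteq X$. Indeed, if each of the finitely many partitions failed at some point, those points would form a finite set on which all of them fail.

For $w\in[0,1]^J$, put $a^1(w)=w/q_1$ and $a^2(w)=(\mathbf 1-w)/q_2$, extended by zero outside $J$. Both have $\ell_1$ norm at most 3. Let $F_{x,\nu}(w)=\Psi(z_0(x),a^\nu(w))$.

At $w=(q_1/q)\mathbf 1$, both functions equal $f_J(x)$. At a 0–1 vector with sum $q_1$, they equal $f_{J_1}(x)$ and $f_{J_2}(x)$ for the corresponding partition. Lemma A.1 gives
$$
|\partial_hF_{x,\nu}|\le\frac Cq,\qquad|\partial_j\partial_hF_{x,\nu}|\le\frac C{q^2},\qquad|\partial_h(F_{x,\nu}-F_{y,\nu})|\le\frac{C\,\mathrm{dist}(x,y)}q. \tag{1}
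$$

*One phase.* Suppose that $r\ge96$ coordinates of $w$ are fractional, and hold the others fixed. Take an integer $1\le N'\le r/96$ and put $N_j=2^{2^j-1}N'$. Choose $j_1\ge1$ with $N_{j_1}\ge|Y|$, and set $Y_{j_1}=Y$. For $j<j_1$, let $Y_j$ be a set of at most $N_j$ points that covers $X$ at radius $\rho(N_j)$.

Apply Lemma A.2 to the functions $F_{x,\nu}$ with $x\in\bigcup_jY_j$. Use $b=3N'$, $Z=\{0\}$, and the following constraints for $\nu=1,2$.

- For $x\in Y_0$, take $G=F_{x,\nu}$ and $\lambda=0$.
- For $x\in Y_j$ with $j\ge1$, let $y$ be a nearest point of $Y_{j-1}$. Take the *link* $G=F_{x,\nu}-F_{y,\nu}$, with $\lambda=4\cdot2^{j/2}$ and $L=C\sqrt r\,\rho(N_{j-1})/q$. Omit the link if $x=y$.

The gradient bounds follow from (1). The budget holds because
$$
\sum_ie^{-\lambda_i^2/8}\le2N'+N'\sum_{j\ge1}2^{2^j}e^{-2^{j+1}}\le3N'.
$$
For $x\in Y$, the function $F_{x,\nu}$ is the sum of one constraint of the first kind and at most one link per level. Hence $|M(F_{x,\nu})|\le C\sqrt r\,\Gamma(N')/q$. The phase at least halves $r$, and it changes each $F_{x,\nu}$ with $x\in Y$ by at most
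$$
C\left(\frac{\sqrt r\,\Gamma(N')}q+\frac{r\sqrt{N'}}{q^2}\right). \tag{2}
$$

*Summing the phases.* For $N'\le N$ we have
$$
\Gamma(N')\le C\sqrt{1+\log(N/N')}+2\Gamma(N).
$$
To see this, note that if $j\ge1$ and $2^{j-1}\ge\log_2(N/N')$, then $2^{2^j-1}N'\ge2^{2^{j-1}-1}N$. For the other $j$, use $\rho\le1$.

In each phase take $N'=\min\{N,\lfloor r/96\rfloor\}$. Since $r$ at least halves each time, the sums over phases satisfy
$$
\sum\sqrt r\le C\sqrt q,\qquad\sum r\le2q,\qquad\sum_{r<96N}\sqrt{r\,\big(1+\log(192N/r)\big)}\le C\sqrt N .
$$
So the bounds (2) add up to the claimed bound. At the end, fewer than 96 coordinates are fractional, and their sum is an integer. Rounding them while keeping that sum costs at most $C/q$, by (1). ∎

**Proof of Theorem 3.1.** Split recursively as in Algorithm 1, using Lemma A.3. Each part has between one third and two thirds of the size of its parent. The ancestors of a final set therefore have sizes at least $2k(3/2)^i$, for $i=0,1,\dots$, and the errors sum geometrically. ∎

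**Upper bounds in Theorem 3.2(a), (b), (d).** For (a), take $N=n$, so that $\Gamma(N)=0$.

Now let $X\subseteq[0,1]^d$ and let $K\ge1$ be an integer. Cut each ball of an optimal cover into $\lfloor K^{1/d}\rfloor^d$ equal cubes, and pick a point of $X$ in each cube that meets $X$. This gives $\rho(KN)\le4K^{-1/d}\rho(N)$, and hence $\Gamma(N)\le C_d\,\rho(N)$.

For (d), take $N=N_*$. For (b), use $\rho(N)\le N^{-1/d}$ and take $N=\lceil k^{d/(d+2)}\rceil$. ∎

**Remark.** If the blocks do not interact, so that $\Psi$ is affine in $a$, then the second term of (2) vanishes. Taking $N'=\lfloor r/96\rfloor$ gives error $C_dk^{-1/2-1/d}$ on the cube for $d\ge3$. The slower rate in Theorem 3.2(b) is therefore due to the composition of layers.

### A.4 The Euclidean Case

**Lemma A.4.** *Let the stream norm be Euclidean, and let $X=[0,1]^d$ with $d\ge5$. Fix $a\ge0$ with $\|a\|_1\le3$, and a set $R$ of $r$ blocks. Put $\psi(x)=(\partial_h\Psi(z_0(x),a))_{h\in R}$.*

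*(i) For every $x$, the matrix $(\partial_j\partial_h\Psi(z_0(x),a))_{j,h\in R}$ has nuclear norm at most $Cr\log2r$.*

*(ii) There is a subspace $Z\subseteq\mathbb R^R$ with $\dim Z\le r/128$ such that, for all $x,y$,*
$$
|P_{Z^\perp}(\psi(y)-\psi(x))|\le C_d\sqrt r\,\big(r^{-1/d}\,\mathrm{dist}(x,y)+\mathrm{dist}(x,y)^2\big).
$$

*Proof.* (i) For $j\le t<h$, the chain rule gives
$$
\partial_j\partial_h\Psi=\langle\partial_jz_t,\ \nabla_z\partial_h\Psi^{>t}(z_t)\rangle .
$$
Both vectors have norm at most $C$. Cut $R$ into an earlier and a later half. Each off-diagonal block of the Hessian is then a product of two matrices of Frobenius norm at most $C\sqrt r$. So it has nuclear norm at most $Cr$. Recursing on the two diagonal blocks proves (i).

(ii) Let $\hat g_h=g_h(z_{h-1})$, let $p_h=\nabla_z\Psi^{>h}(z_h)$, and let $\pi_t=Dg_t(z_{t-1})^\top p_t$. Backpropagation gives
$$
\partial_h\Psi=\langle p_h,\hat g_h\rangle,\qquad p_h=p_H+\sum_{t>h}a_t\pi_t .
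$$
As a function of the initial state $z$, we can therefore write $\partial_h\Psi=\langle Q(z),\Phi_h(z)\rangle$, where
$$
Q=\big(p_H,\ (\sqrt{a_t}\,\pi_t)_{t\le H}\big),\qquad\Phi_h=\big(\hat g_h,\ (\sqrt{a_t}\,\mathbf 1_{t>h}\,\hat g_h)_{t\le H}\big).
$$
By Lemma A.1 and $\sum_ta_t\le3$, the map $Q$ is bounded and Lipschitz. Likewise, $\Phi_h$ and its first two derivatives are bounded. All these constants are at most $C$. It follows that
$$
\partial_h\Psi(z',a)-\partial_h\Psi(z,a)=\langle\alpha_h(z),\eta\rangle+O(|z'-z|^2),
$$
where
$$
\alpha_h=(\Phi_h,\ D\Phi_h^\top Q),\qquad\eta=(Q(z')-Q(z),\ z'-z).
$$
The maps $\alpha_h$ are bounded and Lipschitz. The vector $\eta$ does not depend on $h$, and $|\eta|\le C|z'-z|$.

Let $U(x)$ be the matrix with rows $\alpha_h(z_0(x))$, $h\in R$. It remains to find $Z$ with $\|P_{Z^\perp}U(x)\|_{\rm op}\le C_dr^{1/2-1/d}$ for all $x$.

Choose $I$ with $2^I\le r^{1/d}<2^{I+1}$. Telescope $U(x)$ along the centers of the dyadic cubes that contain $x$, at levels $i=0,\dots,I$. The term at level $i$ takes at most $2^{id}$ values, each of Frobenius norm at most $C\sqrt r\,2^{-i}$. The remainder has Frobenius norm at most $C\sqrt r\,2^{-I}$.

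Let $Z$ be spanned by those left singular vectors of the level-$i$ terms, for all $i$, whose singular values exceed
$$
\theta_i=K\sqrt r\,2^{-I}2^{-(I-i)/2}.
$$
A matrix $E$ has at most $\|E\|_F^2/\theta^2$ singular values above $\theta$. Thus
$$
\dim Z\le\frac{C}{K^2}\sum_{i\le I}2^{id}8^{I-i}\le\frac{2Cr}{K^2},
$$
which is at most $r/128$ for a large constant $K$. Finally,
$$
\|P_{Z^\perp}U(x)\|_{\rm op}\le\sum_i\theta_i+C\sqrt r\,2^{-I}\le C_dr^{1/2-1/d}.\qquad∎
$$

**Upper bound in Theorem 3.2(c).** Repeat the proof of Lemma A.3 with $N'=\lfloor r/96\rfloor$. Let $Z(w)$ be the sum of the subspaces that Lemma A.4 gives for $a^1(w)$ and $a^2(w)$. Its dimension is at most $r/64\le3N'$.

Every link joins points at distance at most $\rho(N')\le C_dr^{-1/d}$. So we may take $L=C_dr^{1/2-1/d}\rho(N_{j-1})/q$ at level $j$. Use $\Gamma(N')\le C_dr^{-1/d}$ and the nuclear-norm bound of Lemma A.2. The estimate (2) becomes
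$$
C_d\left(\frac{r^{1/2-2/d}}q+\frac{r\log 2r}{q^2}\right).
$$
Since $d\ge5$, the phases and the final rounding sum to at most $C_dq^{-1/2-2/d}$. Recursive splitting finishes the proof. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Block Types

The constructions for Theorem 3.2 use at most $2k$ *types* of block. Each type occurs $\lfloor S/2\rfloor$ times, and all other blocks are zero.

For multipliers $a$, let $\mu_\tau$ be the total multiplier of type $\tau$. The global model has
$$
\mu^*_\tau=\frac{\lfloor S/2\rfloor}H\in\Big[\frac1{3k},\frac1{2k}\Big].
$$
Put $\xi=\mu-\mu^*$. Suppose there are exactly $2k$ types and $a$ has at most $k$ nonzero entries. Then at least $k$ types are absent, so
$$
|\xi|^2\ge\frac1{9k}. \tag{3}
$$

### B.2 First-Order Balance Forces Second-Order Bias

**Lemma B.1.** *Suppose $X$ contains points $x_0,\dots,x_N$, with $N\ge1$, at mutual distance at least $\delta>0$. Suppose that $\kappa>0$ and $u_1,\dots,u_{2k}\in[-1,1]^N$ satisfy*
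$$
|u_\tau|^2\ge N/2,\qquad|\langle u_\tau,u_{\tau'}\rangle|\le\kappa\sqrt N\quad(\tau\ne\tau').
$$
*Then there is a smooth ResNet in the maximum norm, with affine blocks and width $4k+1$, such that every $a\in\mathbb R^H$ with at most $k$ nonzero entries satisfies*
$$
\sup_x|\Psi(z_0(x),a)-f(x)|\ge\min\Big\{\frac\delta{24\sqrt k},\ \frac{\sqrt N}{72\,\kappa k}\Big\}.
$$

*Proof.* Define a symmetric matrix by $B_{\tau\tau}=0$ and $B_{\tau\tau'}=\langle u_\tau,u_{\tau'}\rangle/(\kappa\sqrt N)$ for $\tau\ne\tau'$. Its entries lie in $[-1,1]$.

The state is $(y,s,o)\in\mathbb R^{2k}\times\mathbb R^{2k}\times\mathbb R$, and the head returns $o$. The stem sets $s=0$, $o=0$ and
$$
y_\tau(x)=\sum_{i=1}^Nu_\tau(i)\,\big(\delta/2-\mathrm{dist}(x,x_i)\big)_+ .
$$
Each $y_\tau$ is 1-Lipschitz, by the triangle inequality and the separation of the points. Also $y_\tau(x_0)=0$ and $y_\tau(x_i)=\delta u_\tau(i)/2$.

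The block of type $\tau$ is
$$
g(y,s,o)=\big(0,\ Be_\tau,\ y_\tau+s_\tau-(B\mu^*)_\tau\big).
$$
It satisfies $\|g(0)\|_\infty\le1$ and $\|Dg\|\le2$.

Write $\tau(h)$ for the type of a nonzero block $h$. Just before that block, $s_{\tau(h)}=\sum_{j<h}a_jB_{\tau(h)\tau(j)}$, where the sum runs over nonzero blocks. Since $B$ is symmetric with zero diagonal, the output is
$$
\langle\mu,y(x)\rangle-\mu^\top B\mu^*+\tfrac12\mu^\top B\mu .
$$
Subtracting its value at $\mu^*$ gives the exact error
$$
e(x)=\langle\xi,y(x)\rangle+\tfrac12\xi^\top B\xi .
$$

Suppose that $\sup_x|e(x)|\le\delta/(24\sqrt k)$, and let $\bar u=\sum_\tau\xi_\tau u_\tau$. Since $e(x_i)-e(x_0)=\delta\bar u(i)/2$, every coordinate of $\bar u$ is at most $1/(6\sqrt k)$ in absolute value. Hence $|\bar u|^2\le N/(36k)$. By (3),
$$
\kappa\sqrt N\,\xi^\top B\xi=|\bar u|^2-\sum_\tau\xi_\tau^2|u_\tau|^2\le\frac N{36k}-\frac N{18k}=-\frac N{36k}.
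$$
Therefore $|e(x_0)|\ge\sqrt N/(72\kappa k)$. ∎

These affine blocks are exactly one-hidden-layer softplus blocks, because softplus satisfies $\sigma(t)-\sigma(-t)=t$.

### B.3 Lower Bounds in Theorem 3.2

**Part (a).** Let $N$ be a power of two in $(n/2,n]$, and let $W$ be an $N\times N$ Hadamard matrix. Use $N$ types.

In the maximum norm, the stem sends the $i$-th input to $(W_{i\cdot},0)$ for $i\le N$, and the other inputs to 0. Type $\tau$ adds coordinate $\tau$ to the last coordinate, which the head returns. The errors on the first $N$ inputs form the vector $W\xi$.

For a $k$-set $A$, each $\mu_\tau$ is a multiple of $1/k$, so $|\xi_\tau|\ge1/(3k)$. Hence
$$
\mathrm{err}(A)\ge\|W\xi\|_\infty\ge|\xi|\ge\frac{\sqrt N}{3k}.
$$

In the Euclidean norm, send the $i$-th input to $(e_i,0)\in\mathbb R^n\times\mathbb R$. At the state $(y,o)$, let type $\tau$ add $\sum_{i\le N}W_{i\tau}\,\zeta(|y-e_i|^2)$ to $o$. Here $\zeta$ is a fixed smooth function that vanishes on $[1/4,\infty)$, has $\zeta(0)>0$, and has small $C^2$ norm. The bumps have disjoint supports, so the derivative bounds hold independently of $n$. The error vector is $\zeta(0)W\xi$, and the same estimate applies. ∎

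**Part (b).** We use the bound of Weil (1948): if $p\ge5$ is prime and $P\in\mathbb F_p[t]$ has degree 1, 2 or 3, then
$$
\Big|\sum_{t\in\mathbb F_p}e^{2\pi iP(t)/p}\Big|\le2\sqrt p .
$$
By Bertrand's postulate there is a prime $p$ between $5k^{d/(d+2)}$ and $10k^{d/(d+2)}$. It satisfies $p^3\ge2k$.

Choose $2k$ distinct polynomials $P_\tau$ of degree at most 3 with zero constant term. Form the standard low-correlation vectors
$$
u_\tau=(e^{2\pi iP_\tau(t)/p})_{t\in\mathbb F_p}\in\mathbb C^p\cong\mathbb R^{2p}.
$$
They meet the hypotheses of Lemma B.1 with $N=2p$ and $\kappa=\sqrt2$.

A grid in the cube contains $N+1$ points with separation $\delta=(N+1)^{-1/d}\ge k^{-1/(d+2)}/21$. Both terms in Lemma B.1 are then at least $c\,k^{-1/2-1/(d+2)}$. ∎

**Part (c).** Let $K=\lceil(2k)^{1/d}\rceil$, and choose $2k$ distinct frequencies $\omega_\tau\in\{1,\dots,K\}^d$. The state is $(y,o)\in\mathbb R^d\times\mathbb R$, the stem is $x\mapsto(x/\sqrt d,0)$, and the head returns $o$. Type $\tau$ adds
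$$
(2\pi dK)^{-2}\cos\big(2\pi\sqrt d\,\langle\omega_\tau,y\rangle\big)
$$
to $o$. The Euclidean derivative bounds hold.

The functions $\cos(2\pi\langle\omega_\tau,x\rangle)$ are orthogonal in $L^2([0,1]^d)$. So the error has $L^2$ norm $(2\pi dK)^{-2}|\xi|/\sqrt2$. By (3), this is at least a positive constant depending on $d$ times $k^{-1/2-2/d}$. ∎

**Part (d).** If $N_*=1$, use one type that adds the constant 1 to the output. As in (a), the error is at least $1/(3k)$.

Otherwise, put $N=N_*-1$ and $\delta=\rho(N)>\sqrt{N/k}$. Choosing points greedily gives $N+1$ points at mutual distance at least $\delta$. Draw $u_1,\dots,u_{2k}$ independently and uniformly from $\{\pm1\}^N$. By Hoeffding's inequality and a union bound, with positive probability they meet the hypotheses of Lemma B.1 with $\kappa=\sqrt{2\ln(8k^2)}$. That lemma gives the claim. ∎

### B.4 Proof of Proposition 2.1

For a $k$-set $A$, let $\xi^A=\mathbf 1_A/k-\mathbf 1/H$. Then $|\xi^A|^2=1/k-1/H\ge1/(2k)$. For uniform $\epsilon\in\{\pm1\}^H$, Khintchine's inequality gives
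$$
\mathbb E_\epsilon|\langle\epsilon,\xi^A\rangle|\ge|\xi^A|/\sqrt3\ge(6k)^{-1/2}. \tag{4}
$$

For (a), take the zero stem, constant blocks $g_h=\epsilon_h$, and the identity head. Then $\mathrm{err}(A)=|\langle\epsilon,\xi^A\rangle|$. Average (4) over $A$, and fix an $\epsilon$ that attains at least the average.

For (b), index the stream coordinates by $\epsilon\in\{\pm1\}^H$. Take the zero stem and the constant blocks $g_h=(\epsilon_h)_\epsilon$. Let $z^*$ be the final state of the global model, and set
$$
\varphi(z)=2^{-H}\sum_\epsilon|z_\epsilon-z^*_\epsilon| .
$$
This head is a one-hidden-layer ReLU network, and it is 1-Lipschitz in the maximum norm. For every $A$, the error equals the left side of (4). ∎
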